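\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\OPT}{\mathsf{OPT}}
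\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Regsq}{\mathsf{Reg_{sq}}(\cF,n)}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Search}{\textsf{Search}}

\title{On Submodular Contextual Bandits Beyond $1-1/e$:\\ Gaussian and Log-Concave Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for general submodular bandits compete with at most a $1-e^{-1}$ fraction of the best reward. We show that this loss can be made arbitrarily small when the reward of a set is the expected maximum of jointly log-concave utilities with nonnegative means. The correlations and the dimension are unrestricted. The class includes the Gaussian width, which Foster and Rakhlin proposed as a measure of diversity. For sets of size $k$, both the greedy method and local search attain the factor $1-1/\ln k$. Under any fixed number of time-varying matroid constraints on $A$ items, a reduction to online regression has regret of order $\sqrt{n\Regsq}$ against a $(1-\epsilon)$ benchmark, with running time $A^{\exp(O(1/\epsilon))}\mathrm{poly}(n)$. Offline, this gives an approximation scheme for selecting correlated Gaussian variables with the largest expected maximum. Under the Exponential Time Hypothesis, its doubly exponential dependence on $1/\epsilon$ is optimal. An approximation scheme also holds for Rademacher averages.
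\end{abstract}

\section{Introduction}

We study contextual bandits whose actions are sets, in the model of Foster and Rakhlin \cite{FR21}. In each of $n$ rounds, Nature reveals a context $x_t$ and a family $\cI_t$ of feasible subsets of $[A]$, none with more than $k$ items. The family is described by one or several matroids, and both it and the context may depend on the past. The learner picks $S_t\in\cI_t$ and sees a single number $r_t\in[0,1]$ with conditional mean $u^*(S_t,x_t)$. The function $u^*$ is an unknown member of a class $\cF$ and is monotone submodular in its first argument. For a factor $c\le 1$, performance is measured by
\begin{align}
\Reg_c=\sum_{t=1}^n \Big(c\cdot \OPT_t-u^*(S_t,x_t)\Big),\qquad \OPT_t=\max_{S\in\cI_t}u^*(S,x_t).
\end{align}
With an online regression oracle of error $\Regsq$, the two algorithms of \cite{FR21} attain the rate $\sqrt{n\Regsq}$ at $c=1/2$ and the rate $n^{2/3}\Regsq^{1/3}$ at $c=1-e^{-1}$.

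Either guarantee lets the learner give up more than a third of the available reward forever, and for large $n$ this outweighs the regret term. For general submodular functions the loss is unavoidable in polynomial time \cite{NW78,Fei98}. We ask whether it is also unavoidable for the rewards that motivate the model. The reward put forward in \cite{FR21} assigns a vector $v_a$ to each item and scores a set by $\En\max_{a\in S}\inner{v_a,\eta}$, where $\eta$ is Gaussian or Rademacher. The analysis there uses only that this score is monotone and submodular.

For these rewards the loss can be made arbitrarily small. We prove this for every \emph{log-concave width}, by which we mean the expected maximum of jointly log-concave variables with nonnegative means, and for sums of a bounded number of widths. For one width the results are as follows.
\begin{itemize}
\item Under a cardinality constraint, the first algorithm of \cite{FR21} in fact competes with $c=1-1/\ln k$. Under a matroid in which all sets of $g$ items are independent, it competes with $c=1-2/\ln g$ (Proposition~\ref{prop:igw}).
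\item Under any fixed number of arbitrary matroids, a second algorithm has $\sqrt{n\Regsq}$ regret at $c=1-\epsilon$ and runs in time $A^{\exp(O(1/\epsilon))}\mathrm{poly}(n)$ (Proposition~\ref{prop:scheme}). For Gaussian widths with unknown vectors, the coefficient in the regret can be reduced to $O(A\sqrt{\ln k}/\epsilon)$ (Proposition~\ref{prop:gauss}).
\item Over matroids, both the $1/\ln g$ loss and the doubly exponential running time are of the best possible order, under standard complexity assumptions and already for Gaussian width (Proposition~\ref{prop:hard}).
\end{itemize}
Maximizing a linear function under three matroid constraints is APX-hard, since it includes three-dimensional matching. In this sense widths are easier to maximize than linear functions.

The upper bounds come from one inequality. A local optimum falls short of the global one by at most the sum of the marginal contributions of its own items. Submodularity bounds this sum by the value of the set, which gives the factor $1/2$. For a width, the sum is at most the expected gap between the largest and the second largest utility. Log-concavity forces an item that seldom wins to win narrowly. Apart from a bounded number of frequent winners, the items of any set therefore have a small total marginal contribution.

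\begin{example}
A user with context $x$ is shown a list $S$ and takes the best item on it, or an outside option $0$. The utility of option $a$ is
\[
X_a=\mu_a(x)+\inner{v_a(x),\eta}+\varsigma_a ,
\]
where $\mu_a(x)\ge0$, the taste vector $\eta$ is centered Gaussian, and the $\varsigma_a$ are independent Gumbel variables. This is the mixed logit model, and the user's expected utility is a log-concave width. Dropping $\varsigma$ gives the probit model with an arbitrary covariance, and dropping $\mu$ as well gives the Gaussian width. The probit objective also arises in batch Bayesian optimization, as the expected best value of a batch under a Gaussian process posterior.
\end{example}

\paragraph{Prior work}
Recent work on monotone submodular bandits has improved the rates at the factor $1-e^{-1}$. Without contexts and against an adversary, $\sqrt n$ regret is known for sum-max rewards \cite{PRVC24} and for general rewards under a cardinality constraint \cite{NT26}, and $n^{2/3}$ regret is known under a matroid \cite{WZ26,QA26}. The last of these papers also shows that slack in the factor can pay for exploration, an idea we use in Section~\ref{sec:scheme}. If only bases may be queried, $1/2$ is the best factor attainable with polynomially many queries \cite{PA26}. Our first algorithm plays only bases, so it passes both barriers.

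Choosing $k$ \emph{independent} variables to maximize the expected maximum admits approximation schemes \cite{CHL16,MNPR20,SS21}. For correlated Gaussians, the best guarantee we know of is the one that follows from submodularity \cite{WHD18}. Other work concerns evaluating a Gaussian supremum \cite{Mek15}, approximating it by the maximum of a few shifted variables \cite{DNOS24}, or allocating a variance budget \cite{PSTW25}. Those papers do not address the selection of a feasible subset.

Several of our tools are borrowed. Caplin and Nalebuff \cite{CN91} used Pr\'ekopa's theorem to obtain log-concavity of demand in choice models, and comparison with an exponential tail is standard in reliability theory \cite{BP65}. Our treatment of Rademacher noise follows the principle that chaos implies multiple peaks \cite{Cha14}. The search procedure combines partial enumeration \cite{NW78} with matroid local search \cite{FNW78,LMNS09}, and the hard instances use the scaling of H\"usler and Reiss \cite{HR89}.

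Section~\ref{sec:structure} contains the structural results, and Section~\ref{sec:algos} the bandit algorithms and the lower bound. Section~\ref{sec:examples} sharpens the regret for two models. Proofs not given in the text are in the appendix.

\section{Structure of Widths and Their Local Optima}
\label{sec:structure}

We write $S+a$ and $S-a$ for adding and removing an item, $u(a\mid S)=u(S+a)-u(S)$ for a marginal gain, and $\Delta_a(S)=u(S)-u(S-a)$ for the marginal contribution of $a\in S$. The maximum of $u$ over the feasible sets is $\OPT$.

Call a random vector \emph{log-concave} if it is an affine image of a vector with a log-concave density. A \emph{width} is a set function
\begin{align}
\label{eq:width}
\cW(S)=\En\max_{a\in (S\cap C)\cup\{0\}}X_a ,
\end{align}
where $C\subseteq[A]$ is a category of items, $0$ is an outside option, and $\En X_a\ge0$ for all $a\in C\cup\{0\}$. The width is \emph{log-concave} if the vector $X$ is. It is a \emph{Rademacher width} if $X_a=\mu_a+\inner{v_a,\eta}$ with $\eta$ uniform on $\{\pm1\}^d$. Widths are nonnegative, monotone and submodular, and both classes are closed under multiplication by nonnegative scalars. If some means are negative, the results of this section apply to $\cW-\min_a\En X_a$.

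\begin{lemma}
\label{lem:key}
Let $\cW$ be a log-concave width and $a\in S\cap C$. Let $p_a$ be the probability that $a$ is the unique maximizer in \eqref{eq:width}. If $p_a=0$, then $\Delta_a(S)=0$. Otherwise,
\begin{align}
\Big(\ln\frac1{p_a}-1+p_a\Big)\,\Delta_a(S)\le p_a\,\cW(S).
\end{align}
\end{lemma}

The probabilities $p_a$ sum to at most one, so few of them are large. We record the consequence as a property of set functions. A nonnegative monotone submodular $u$ is \emph{$(h,\beta)$-redundant} if every $S$ has a subset $H$ with
\begin{align}
\label{eq:redundant}
|H|\le h\qquad\text{and}\qquad\sum_{a\in S\setminus H}\Delta_a(S)\le\beta\,u(S).
\end{align}

\begin{lemma}
\label{lem:redundant}
A sum of $m$ log-concave widths is $(m e^{1+1/\beta},\beta)$-redundant for every $\beta>0$. A sum of $m$ Rademacher widths is $(m(12/\beta)^{8/\beta},\beta)$-redundant for every $\beta\in(0,1]$.
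\end{lemma}

Neither bound involves the dimension or the size of $S$. Some restriction on the law of $X$ and on $m$ is needed: every coverage function is a width of indicator variables, and is also a sum of many deterministic widths.

Call a matroid \emph{$g$-free} if all sets of at most $g$ items are independent. A cardinality constraint is $k$-free, and a partition matroid on $[A]$ is $g$-free if all its capacities are at least $g$. For a base $S$, let $\cB(S)$ consist of $S$ and the bases one swap away from it.

\begin{lemma}
\label{lem:local}
Let $S$ be a base of a $g$-free matroid of rank $k$. Then
\begin{align}
\label{eq:local}
c\cdot\OPT\le u(S)+k\Big(\max_{S'\in\cB(S)}u(S')-u(S)\Big)
\end{align}
in each of the following cases:
\begin{enumerate}
\item[(a)] $u$ is $(g/2,\beta)$-redundant and $c=1/(1+2\beta)$;
\item[(b)] $u$ is a sum of $m\le g/8$ log-concave widths and $c=1-2/\ln(g/m)$;
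\item[(c)] $u$ is one log-concave width, $g=k\ge3$, and $c=1-1/\ln k$.
\end{enumerate}
\end{lemma}

The factor in (c) exceeds $1-e^{-1}$ once $k\ge16$. For one Rademacher width, (a) gives $c=1-O(\ln\ln g/\ln g)$. The greedy method has the same guarantee as in (c).

\begin{lemma}
\label{lem:greedy}
For a log-concave width and $k\ge3$, the set built by $k$ greedy steps has value at least $(1-1/\ln k)\max_{|S|\le k}\cW(S)$.
\end{lemma}

In a general matroid, the few items of $H$ can block the optimal ones. Algorithm~\ref{alg:search} deals with this by guessing the $q$ most valuable items of the optimum and discarding every item whose marginal gain is still large. It applies to the family $\cI$ of common independent sets of $\ell$ matroids. We will run it on an estimate $f$ of $u$ that need not be submodular. It therefore also returns a list $\cQ$ of the feasible sets on which the estimate has to be accurate.

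\begin{algorithm}
\caption{$\Search(f,\cI,q,\xi)$}\label{alg:search}
\begin{algorithmic}[0]
\State $\cQ\gets\{S\in\cI:|S|\le q+1\}$
\For{each set $J$ of $q$ items and each $b\notin J$ with $J+b\in\cI$}
\State $U\gets\{a\notin J: J+a\in\cI,\ f(J+a)\le f(J+b)\}$
\State Define $\cN(S)=\{(S\setminus B)+a\in\cI: a\in U\setminus S,\ B\subseteq S\setminus J,\ |B|\le\ell\}$
\State Starting from $S=J$, move to some $S'\in\cN(S)$ with $f(S')>f(S)+\xi$ while one exists
\State Add the final $S$ and all of $\cN(S)$ to $\cQ$
\EndFor
\State \Return $\cQ$ and a maximizer $\Shat$ of $f$ over $\cQ$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:search}
Let $\epsilon\in(0,1)$, let $u$ be $(h,\beta)$-redundant with $\beta=\epsilon/(4\ell^3)$ and $h\ge1$, and let $q=\lceil h/\beta\rceil$. For any $f:\cI\to\reals$ and $\xi>0$, the output of $\Search(f,\cI,q,\xi)$ satisfies
\begin{align}
u(\Shat)\ge(1-\epsilon/2)\,\OPT-6\ell k\max_{S\in\cQ}|f(S)-u(S)|-k\xi .
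\end{align}
Moreover, $|\cQ|\le A^{O(q)}$, and the running time is $A^{O(q)}\big(1+(\max f-\min f)/\xi\big)$.
\end{lemma}

For sums of $m$ widths, Lemma~\ref{lem:redundant} gives
\begin{align}
\label{eq:q}
q=m\,e^{O(\ell^3/\epsilon)}\quad\text{(log-concave)},\qquad q=m\,(2\ell/\epsilon)^{O(\ell^3/\epsilon)}\quad\text{(Rademacher)}.
\end{align}
An offline approximation scheme follows at once. Let $L\in[\OPT/k,\OPT]$ be the best value of a feasible set with at most two items. With $f=u$ and $\xi=\epsilon L/(2k)$, the search finds a $(1-\epsilon)$-approximate maximizer in time $A^{O(q)}$. The lemma also allows Monte Carlo estimates in place of exact values.

\begin{remark}
\label{rem:plain}
The width in \cite{FR21} has no outside option, and its marginal gains are diminishing only over nonempty sets. When $m=1$ and $C=[A]$, our results hold for this version as well, with the empty set never played. Lemma~\ref{lem:key} and \eqref{eq:redundant} then hold for $|S|\ge2$. The proofs of Lemmas~\ref{lem:local} and~\ref{lem:search} use only this case, and they take marginal gains only over nonempty sets.
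\end{remark}

\section{Contextual Bandit Algorithms}
\label{sec:algos}

We now turn the structural results into two algorithms with regret of order $\sqrt{n\Regsq}$. The first is fast, and its factor approaches one when the constraint is loose. The second reaches any factor below one under arbitrary matroids. Both access $\cF$ through the oracle of \cite{FR20,FR21}, which we state in its estimation form.

\begin{assumption}
\label{assm:oracle}
Before round $t$, the oracle provides a function $\uhat_t$ with values in $[0,1]$, which can be evaluated at $(S,x_t)$ for any feasible $S$. With probability at least $1-\delta$,
\[
\sum_{t=1}^n\big(\uhat_t(S_t,x_t)-u^*(S_t,x_t)\big)^2\le\Regsq .
\]
\end{assumption}

Fix $\delta\le1/4$ and let $R=\Regsq+\ln(1/\delta)$. Let $\En_t$ denote expectation over $S_t$, given the past and $(x_t,\cI_t)$, and set $\err_t=\En_t(\uhat_t(S_t,x_t)-u^*(S_t,x_t))^2$. For any algorithm, with probability at least $1-3\delta$,
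\begin{align}
\label{eq:event}
\sum_{t=1}^n\err_t\le2R\qquad\text{and}\qquad\sum_{t=1}^n\big(\En_tu^*(S_t,x_t)-u^*(S_t,x_t)\big)\le\sqrt{2nR}.
\end{align}
The second bound is the Azuma--Hoeffding inequality. For the first, let $Y_t\in[0,1]$ be the realized squared error. Then $\En_te^{-Y_t}\le e^{-\err_t/2}$, so $\exp(\sum_t(\err_t/2-Y_t))$ has mean at most one. Markov's inequality and Assumption~\ref{assm:oracle} give the claim.

\subsection{\textsf{SquareCB} with a factor tending to one}

Algorithm~\ref{alg:igw} is the method \textsf{SquareCB.Submodular} of \cite{FR21}, which applies Inverse Gap Weighting \cite{AL99,FR20} to the swaps around a local optimum. We add only a tolerance $\xi$, which ends the local search within $1/\xi$ steps. Let $K=k(A-k)+1$, an upper bound on $|\cB(S)|$.

\begin{algorithm}
\caption{\textsf{SquareCB.Submodular} with a tolerance}\label{alg:igw}
\textbf{input:} $\gamma=\sqrt{Kn/R}$ and $\xi=n^{-1/2}$.
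\begin{algorithmic}[0]
\For{$t=1,\ldots,n$}
\State Receive $x_t$ and a matroid of rank $k$
\State Find a base $\Shat_t$ at which no swap raises $\uhat_t(\cdot,x_t)$ by more than $\xi$
\State Set $\Gamma(S)=\max\{\uhat_t(\Shat_t,x_t)-\uhat_t(S,x_t),0\}$ for $S\in\cB(\Shat_t)$
\State Set $p_t(S)=1/(2K+\gamma\Gamma(S))$ for $S\in\cB(\Shat_t)\setminus\{\Shat_t\}$, and put the remaining mass on $\Shat_t$
\State Play $S_t\sim p_t$ and pass $(x_t,S_t,r_t)$ to the oracle
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:igw}
Suppose that every $u^*(\cdot,x)$ is a sum of $m$ log-concave widths, and that every matroid has rank $k$ and is $g$-free with $g\ge8m$. Under Assumption~\ref{assm:oracle}, with probability at least $1-3\delta$, Algorithm~\ref{alg:igw} satisfies
\begin{align}
\Reg_c=O\big(k\sqrt{KnR}\big)\qquad\text{for}\qquad c=1-\frac{2}{\ln(g/m)} .
\end{align}
The same bound holds in the other cases of Lemma~\ref{lem:local}. In particular, it holds with $c=1-1/\ln k$ for one log-concave width under a cardinality constraint.
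\end{proposition}

\begin{proof}
Fix a round and write $u=u^*(\cdot,x_t)$. Let $S^+$ maximize $u$ over $\cB(\Shat_t)$, and let $D_t=u(S^+)-\En_tu(S_t)$. On $\cB(\Shat_t)$ define $z(S)=u(S)-\uhat_t(\Shat_t,x_t)+\Gamma(S)$. This differs from $u(S)-\uhat_t(S,x_t)$ by at most $\xi$, so $\En_tz(S_t)^2\le2\err_t+2\xi^2$. We have
\[
D_t=\En_t\Gamma(S_t)-\En_tz(S_t)+z(S^+)-\Gamma(S^+).
\]
The first term is at most $(K-1)/\gamma$, and the second is at most $1/\gamma+\frac\gamma4\En_tz(S_t)^2$. Since $p_t(\Shat_t)\ge1/2$, the bound $1/p_t(S)\le2K+\gamma\Gamma(S)$ holds on all of $\cB(\Shat_t)$. Hence
\[
z(S^+)\le\frac1{\gamma p_t(S^+)}+\frac\gamma4p_t(S^+)z(S^+)^2\le\frac{2K}\gamma+\Gamma(S^+)+\frac\gamma4\En_tz(S_t)^2 .
\]
Altogether, $D_t\le3K/\gamma+\gamma(\err_t+\xi^2)$.

Using $p_t(\Shat_t)\ge1/2$ again, we get $u(S^+)-u(\Shat_t)\le2D_t$. Lemma~\ref{lem:local} now gives
\[
c\cdot\OPT_t-\En_tu(S_t)\le u(\Shat_t)-\En_tu(S_t)+2kD_t\le(2k+1)D_t .
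\]
On the event \eqref{eq:event}, we have $\sum_tD_t\le3Kn/\gamma+\gamma(2R+1)\le6\sqrt{KnR}$, and the claim follows.
\end{proof}

\subsection{Reaching any factor below one}
\label{sec:scheme}

The second algorithm replaces local search by \Search{} and spends a constant fraction of its rounds on the list $\cQ_t$. Each such round loses at most $\OPT_t$, so this cost is absorbed in the factor.

\begin{algorithm}
\caption{$\epsilon$-Greedy with \Search}\label{alg:scheme}
\textbf{input:} $\epsilon\in(0,1)$, $q$ as in \eqref{eq:q}, and $\xi=n^{-1/2}$.
\begin{algorithmic}[0]
\For{$t=1,\ldots,n$}
\State Receive $x_t$ and $\ell$ matroids with common independent sets $\cI_t$
\State $(\cQ_t,\Shat_t)\gets\Search(\uhat_t(\cdot,x_t),\cI_t,q,\xi)$
\State Choose a distribution $\nu_t$ on $\cQ_t$, by default the uniform one
\State Play $S_t\sim(1-\epsilon/2)\,\delta_{\Shat_t}+(\epsilon/2)\,\nu_t$ and pass $(x_t,S_t,r_t)$ to the oracle
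\EndFor
\end{algorithmic}
\end{algorithm}

Let $\kappa\ge1$ be any number such that, in every round,
\begin{align}
\label{eq:kappa}
\max_{S\in\cQ_t}\big(\uhat_t(S,x_t)-u^*(S,x_t)\big)^2\le\kappa\,\En_{S\sim\nu_t}\big(\uhat_t(S,x_t)-u^*(S,x_t)\big)^2 .
\end{align}
The uniform distribution always allows $\kappa=A^{O(q)}$.

\begin{proposition}
\label{prop:scheme}
Suppose that every $u^*(\cdot,x)$ is a sum of $m$ log-concave widths, or that every $u^*(\cdot,x)$ is a sum of $m$ Rademacher widths. Under Assumption~\ref{assm:oracle}, for any adaptively chosen contexts and matroids, Algorithm~\ref{alg:scheme} satisfies
\begin{align}
\Reg_{1-\epsilon}=O\Big(\ell k\sqrt{\kappa\, nR/\epsilon}\Big)
\end{align}
with probability at least $1-3\delta$. With uniform $\nu_t$, each round takes time $A^{O(q)}\sqrt n$.
\end{proposition}

For fixed $m$, $\ell$ and $\epsilon$, both the regret and the running time are thus polynomial in $A$ and $k$.

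\subsection{Limits on further improvement}

The exponent $q$ grows exponentially with $1/\epsilon$. The next result shows that no algorithm avoids this, even when the reward is known.

\begin{proposition}
\label{prop:hard}
Consider maximizing $\En\max_{a\in S}\inner{v_a,\eta}$ over the independent sets of one matroid, where $\eta$ is standard Gaussian and the vectors $v_a$ are given explicitly. There is a constant $c_0>0$ for which the following hold, with or without an outside option $v_0=0$.
\begin{enumerate}
\item[(a)] It is NP-hard to attain the factor $1-c_0/\ln k$ over partition matroids of rank $k$. It is also NP-hard to attain $1-c_0/\ln g$ over $g$-free matroids, even when $g=\Omega(A)$.
\item[(b)] Under the Exponential Time Hypothesis \cite{IP01}, no approximation scheme attains the factor $1-\epsilon$ in time $T=A^{\exp(o(1/\epsilon))}$.
\item[(c)] Under its randomized version, no bandit algorithm with running time $T\cdot\mathrm{poly}(n)$ guarantees $\Reg_{1-\epsilon}\le T\sqrt{n(1+\Regsq)}$ with probability $2/3$, for such a $T$.
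\end{enumerate}
\end{proposition}

By (a), the loss of Algorithm~\ref{alg:igw} over $g$-free matroids is within a constant of the least possible in polynomial time. We do not know whether the same is true for a pure cardinality constraint.

\section{Examples}
\label{sec:examples}

Proposition~\ref{prop:hard} is a computational obstruction. For two models based on those of \cite{FR21}, the factor $A^{O(q)}$ can be removed from the regret, so that it appears only in the running time.

\subsection{Known widths with unknown weights}

Let $\cW_1,\ldots,\cW_m$ be known log-concave or Rademacher widths, for instance one for each product category, and suppose that
\begin{align}
u^*(S,x)=\sum_{i=1}^m\lambda_i(x)\,\cW_i(S,x)
\end{align}
with unknown weights $\lambda_i(x)\ge0$. Assume that the oracle's predictions have the same form. Then $\uhat_t-u^*$ is a linear function of $\phi(S)=(\cW_i(S,x_t))_{i\le m}$. By the Kiefer--Wolfowitz theorem \cite{KW60}, any finite set of vectors $\phi\in\reals^m$ carries a distribution $\nu$ such that $\max_\phi\inner{\theta,\phi}^2\le m\,\En_\nu\inner{\theta,\phi}^2$ for all $\theta$. One with $2m$ in place of $m$ can be computed in polynomial time \cite{Kha96}.

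Such designs are used for linear contextual bandits in \cite{ZFLM22}. Here the design has to cover only the explicit list $\cQ_t$, which is what makes it computable. It gives $\kappa=2m$ in \eqref{eq:kappa}, and so
\[
\Reg_{1-\epsilon}=O\Big(\ell k\sqrt{m\,nR/\epsilon}\Big),
\]
with no dependence on the number of items. For a finite class of such functions, the exponentially weighted average is an oracle of the required form with $R=O(\ln(|\cF|/\delta))$.

\subsection{Gaussian width with unknown vectors}

Now let
\begin{align}
\label{eq:gauss}
u^*(S,x)=\En\max_{a\in S}\inner{v_a(x),\eta},
\end{align}
where $\eta$ is standard Gaussian and the vectors $v_a(x)$ and their dimension are unknown. The reward of a pair $\{a,b\}$ is $\norm{v_a(x)-v_b(x)}/\sqrt{2\pi}$, and these distances determine the reward of every set. It is therefore enough to explore pairs. In each round we fit vectors to the oracle's predictions on feasible pairs and run \Search{} on their width. We then play either its output or, with a probability of order $\epsilon$, a random feasible pair.

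\begin{proposition}
\label{prop:gauss}
Consider the model \eqref{eq:gauss} with $k\ge2$ and $\ell$ adaptively chosen matroids per round. Under Assumption~\ref{assm:oracle}, for every $\epsilon\in(0,1)$ there is an algorithm with running time $A^{\exp(O(\ell^3/\epsilon))}\mathrm{poly}(n,\ln(1/\delta))$ that, with probability at least $1-4\delta$, satisfies
\begin{align}
\Reg_{1-\epsilon}=O\Big(\frac A\epsilon\sqrt{nR\ln k}\Big).
\end{align}
\end{proposition}

\appendix

\section{Proofs}

We use two standard facts.

\emph{Log-concave tails.} Pr\'ekopa's theorem \cite{Pre73} states that integrating out some variables of a log-concave function leaves a log-concave function. If $Z$ is a concave function of a log-concave vector $X$, then $\{(X,z):Z>z\}$ is a convex set. Hence $z\mapsto\Prob(Z>z)$ is log-concave, and so is its tail integral $\tau\mapsto\En(Z-\tau)_+$.

\emph{Exchanges} \cite[Theorem 1]{LMNS09}. If $S$ and $O$ are independent in a matroid, then there are pairwise disjoint sets $B_o\subseteq S\setminus O$, indexed by $o\in O\setminus S$, such that $|B_o|\le1$ and $(S\setminus B_o)+o$ is independent.

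\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $Z=X_a-\max_bX_b$, with $b$ ranging over the other indices in \eqref{eq:width}. Its positive and negative parts satisfy
\[
\En Z_+=\Delta_a(S),\qquad \En Z_-=\cW(S)-\En X_a\le\cW(S).
\]
Also $p_a=\Prob(Z>0)$. The cases $p_a\in\{0,1\}$ are immediate, so assume $p=p_a\in(0,1)$.

The variable $Z$ is a concave function of $X$, so $z\mapsto\ln\Prob(Z>z)$ is concave. It is finite in a neighborhood of $0$ because $p>0$. A supporting line at $0$ gives a number $\lambda$ with
\[
\Prob(Z>z)\le p\,e^{-\lambda z}\qquad\text{for all }z\in\reals .
\]
Letting $z\to-\infty$ shows that $\lambda>0$. Integrating on each side of zero,
\[
\En Z_+\le\frac p\lambda,\qquad
\En Z_-\ge\int_0^{\ln(1/p)/\lambda}\big(1-pe^{\lambda y}\big)\,dy=\frac{\ln(1/p)-1+p}{\lambda}.
\]
Eliminating $\lambda$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:redundant}]
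For a sum we can take the union of the sets $H$. It therefore suffices to treat one width and a nonempty $S\subseteq C$. Write $W=\cW(S)$.

In the log-concave case, let $H=\{a\in S:p_a>e^{-1-1/\beta}\}$. Since $\sum_ap_a\le1$, we have $|H|\le e^{1+1/\beta}$. For $a\notin H$, Lemma~\ref{lem:key} gives $\Delta_a(S)\le\beta p_aW$, and summing yields \eqref{eq:redundant}.

In the Rademacher case, let $M$ be the largest of the variables $X_a$ with $a\in S\cup\{0\}$, and let $G$ be its gap to the second largest. Let $w=w(\eta)$ be the least maximizing index. Put $h=(12/\beta)^{8/\beta}$ and $H=\{a\in S:\Prob(w=a)>1/h\}$, so that $|H|\le h$. Let $\eta'$ be a $\rho$-correlated copy of $\eta$ with $\rho=1-\beta/2$, and let $w'=w(\eta')$. All of $X$, $M$ and $G$ are evaluated at $\eta$. When $w'\neq w$ we have $G\le M-X_{w'}$. By Cauchy--Schwarz,
\begin{align}
\label{eq:rad}
\sum_{a\in S\setminus H}\Delta_a(S)=\En\big[G\,\mathbf 1\{w\in S\setminus H\}\big]\le\En[M-X_{w'}]+\sqrt{\En G^2\cdot\Prob(w=w'\in S\setminus H)} .
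\end{align}
Since $\En[\eta\mid\eta']=\rho\eta'$ and the means are nonnegative, $\En X_{w'}\ge\rho W$. The first term is thus at most $\beta W/2$.

The small-set expansion theorem \cite[Section 9.5]{OD14} states that $\Prob(\eta\in B,\eta'\in B)\le\Prob(\eta\in B)^{2/(1+\rho)}$ for every $B\subseteq\{\pm1\}^d$. The exponent is at least $1+\beta/4$. Applying this to the events $\{w=a\}$ gives
\[
\Prob(w=w'\in S\setminus H)\le h^{-\beta/4}=(\beta/12)^2 .
\]

It remains to bound $\En G^2$. For any two indices $a$ and $b$, the symmetry of $\eta$ and Khintchine's inequality \cite{Sza76} give
\[
W\ge\tfrac12\En|X_a-X_b|\ge\tfrac12\En|\inner{v_a-v_b,\eta}|\ge\norm{v_a-v_b}/\sqrt8 .
\]
Flipping $\eta_i$ lowers $M-X_a$ by at most $2|(v_w-v_a)_i|$. By the Efron--Stein inequality, $\mathrm{Var}(M-X_a)\le2\max_b\norm{v_b-v_a}^2\le16W^2$. As $0\le\En[M-X_a]\le W$, we get $\En(M-X_a)^2\le17W^2$. For fixed $a\ne b$ we have $G\le\max\{M-X_a,M-X_b\}$, so $\En G^2\le34W^2$. The second term of \eqref{eq:rad} is therefore at most $\beta W/2$ as well.
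\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $O$ be an optimal base and $\Lambda=\max_{S'\in\cB(S)}u(S')-u(S)\ge0$. Monotonicity and submodularity give $\OPT\le u(S)+\sum_{o\in O\setminus S}u(o\mid S)$. Whenever $S-a+o$ is a base,
\begin{align}
\label{eq:charge}
u(o\mid S)\le u(o\mid S-a)\le\Lambda+\Delta_a(S).
\end{align}

(a) Take $H$ from \eqref{eq:redundant}. Since $S$ is a base, the exchange fact pairs the items $o\in O\setminus S$ with distinct partners $a\in S$ for which \eqref{eq:charge} holds. The partners outside $H$ have $\sum_a\Delta_a(S)\le\beta u(S)$.

At most $g/2$ items $o$ have their partner in $H$, and we give these new partners. The circuit in $S+o$ contains at least $g$ items of $S$, and each of them can be swapped for $o$. At least $g/2$ of them lie outside $H$, so one has $\Delta_a(S)\le2\beta u(S)/g$. The new partners therefore contribute at most $\beta u(S)$ in total. Hence $\OPT\le(1+2\beta)u(S)+k\Lambda$, which implies \eqref{eq:local}.

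(b) By Lemma~\ref{lem:redundant}, part (a) applies with $1/\beta=\ln(g/(2m))-1>0$. For this value,
\[
\frac1{1+2\beta}=1-\frac2{\ln(g/m)+1-\ln2}\ge1-\frac2{\ln(g/m)} .
\]

(c) Either some $a\in S$ lies outside $C$, or some $a\in S$ has $p_a\le1/k$. In both cases $k\Delta_a(S)\le u(S)/(\ln k-1)$, in the second by Lemma~\ref{lem:key}. Using this $a$ in \eqref{eq:charge} for every $o$ gives $\OPT\le\frac{\ln k}{\ln k-1}u(S)+k\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $O\subseteq C$ be optimal, with value $V>0$, and put $b=V/\ln k$. Suppose that the current set $S$ has value $w\le V-b$. For $o\in O$ define
\[
\Psi_o(\tau)=\En\Big(X_o-\max_{a\in(S\cap C)\cup\{0\}}X_a-\tau\Big)_+ ,
\]
a log-concave function of $\tau$. For $\tau\ge0$ we have $V-w\le\cW(S\cup O)-w\le\tau+\sum_o\Psi_o(\tau)$. Taking $\tau=V-w-b$, we find an $o$ with $\Psi_o(V-w-b)\ge b/k$. Jensen's inequality and $\En X_o\ge0$ give $\Psi_o(-w-b)\ge b$. Interpolating between these two points,
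\[
\cW(o\mid S)=\Psi_o(0)\ge b\,k^{-(w+b)/V}=b\,e^{-1-w/b}.
\]
The greedy step therefore raises $e^{w/b}$ by at least $1/e$. After the first step $e^{w/b}\ge1$, with or without an outside option. If the value were still below $V-b$ after $k$ steps, we would have $e^{w/b}\ge k/e=e^{(V-b)/b}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
There are at most $A^{q+1}$ pairs $(J,b)$, each neighborhood has size $A^{O(\ell)}$, and each move raises $f$ by more than $\xi$. Since $q\ge\ell$, the size and time bounds follow.

Let $\zeta=\max_{\cQ}|f-u|$ and let $O$ be optimal. Every $S\in\cQ$ has $u(\Shat)\ge u(S)-2\zeta$, so we may assume $|O|>q+1$.

\emph{The right guess.} Order $O$ greedily with respect to $u$, and let $J=\{o_1,\ldots,o_q\}$ be its first $q$ items. For every $b\in O\setminus J$,
\[
q\,u(b\mid J)\le u(b\mid J)+\sum_{i=2}^qu(o_i\mid\{o_1,\ldots,o_{i-1}\})\le\OPT .
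\]
Let $b$ maximize $f(J+b)$ over $O\setminus J$, and consider the iteration for $(J,b)$. Then $O\setminus J\subseteq U$. As $\cQ$ contains all feasible sets of size $q+1$,
\begin{align}
\label{eq:small}
u(a\mid J)\le u(b\mid J)+2\zeta\le\OPT/q+2\zeta\qquad\text{for all }a\in U .
\end{align}

\emph{Local optimality.} Let $S$ be the final set of this iteration. Apply the exchange fact in each matroid and take unions. This gives sets $B_o\subseteq S\setminus O$, for $o\in O\setminus S$, with $|B_o|\le\ell$ and $(S\setminus B_o)+o\in\cN(S)$. Each item lies in at most $\ell$ of them. Since $S$ and its neighbors belong to $\cQ$,
\begin{align}
\label{eq:move}
u(o\mid S)\le u(o\mid S\setminus B_o)\le u(S)-u(S\setminus B_o)+2\zeta+\xi .
\end{align}
If $B_o\ne\emptyset$, submodularity provides an $s_o\in B_o$ with $u(S)-u(S\setminus B_o)\le\ell\,u(s_o\mid S\setminus B_o)$.

\emph{Redundancy.} Each $B_o$ meets at most $\ell(\ell-1)$ others. The indices with $B_o\neq\emptyset$ can therefore be split into at most $\ell^2$ classes, within each of which the sets $B_o$ are disjoint. Fix a class $P$ and let $S'=J\cup\{s_o:o\in P\}\subseteq S$. For $o\in P$ we have $J\subseteq S'-s_o\subseteq S\setminus B_o$, and hence
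\[
u(s_o\mid S\setminus B_o)\le\Delta_{s_o}(S')\le u(s_o\mid J).
\]
Apply \eqref{eq:redundant} to $S'$, and use \eqref{eq:small} for the at most $h$ items $s_o$ that lie in $H$. This yields
\[
\sum_{o\in P}u(s_o\mid S\setminus B_o)\le\beta u(S')+\frac hq\OPT+2\zeta|P|\le2\beta\,\OPT+2\zeta|P| .
\]
Summing over the classes and using \eqref{eq:move},
\[
\OPT\le u(S)+\sum_{o\in O\setminus S}u(o\mid S)\le u(S)+2\ell^3\beta\,\OPT+2\ell k\zeta+k(2\zeta+\xi).
\]
Finally, $2\ell^3\beta=\epsilon/2$ and $u(S)\le u(\Shat)+2\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Let $\zeta_t=\max_{S\in\cQ_t}|\uhat_t(S,x_t)-u^*(S,x_t)|$. Rewards are nonnegative, so Lemmas~\ref{lem:redundant} and~\ref{lem:search} give
\[
\En_tu^*(S_t,x_t)\ge u^*(\Shat_t,x_t)-\frac\epsilon2\OPT_t\ge(1-\epsilon)\OPT_t-6\ell k\zeta_t-k\xi .
\]
By \eqref{eq:kappa}, $\zeta_t^2\le2\kappa\,\err_t/\epsilon$. On the event \eqref{eq:event}, Cauchy--Schwarz gives $\sum_t\zeta_t\le2\sqrt{\kappa nR/\epsilon}$. Therefore
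\[
\Reg_{1-\epsilon}\le12\ell k\sqrt{\kappa nR/\epsilon}+k\sqrt n+\sqrt{2nR}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from bounded three-dimensional matching. An instance is a set of triples in $[N]^3$ in which each value appears between $1$ and $D$ times in each coordinate. A matching is a set of triples no two of which agree in any coordinate. Petrank \cite{Pet94} proved that, for some constants $D$ and $\alpha>0$, it is NP-hard to distinguish instances with a matching of size $N$ from those with no matching larger than $(1-\alpha)N$. We may assume that $N$ is large.

\emph{Construction.} Take orthonormal vectors $e_j$ for $j\in[N]$ and $e_\tau$ for the triples $\tau$, and let $\eta_j$ and $\eta_\tau$ be the corresponding coordinates of $\eta$. Put $\sigma=1/\lceil\sqrt{2\ln N}\rceil$. A triple $\tau=(j,y,z)$ creates two items $\tau^+$ and $\tau^-$ in \emph{block} $j$, with vectors $e_j\pm\sigma e_\tau$.

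The partition matroid allows one item $\tau^+$ for each value of $y$ and one item $\tau^-$ for each value of $z$. Its rank is $2N$. For an integer $0\le g\le\alpha N/20$, call a set feasible if deleting at most $g$ items makes it independent in the partition matroid. The feasible sets form a matroid, namely the union of the partition matroid with a uniform one. It is $g$-free, its rank lies in $[2N,2N+g]$, and $2N\le A\le2DN$.

For a set $S$, let $S_j$ be its part in block $j$. If $S_j\neq\emptyset$, let $Y_j=\max\{\pm\eta_\tau:\tau^\pm\in S_j\}$. The width of $S$ is $\cW(S)=\En\max_j(\eta_j+\sigma Y_j)$, with the maximum over nonempty blocks. Define
\[
\theta(S_j)=\En\,e^{Y_j-1/2},\qquad\theta(\emptyset)=0,\qquad\Theta(S)=\frac1N\sum_{j=1}^N\theta(S_j).
\]

\emph{The width is governed by $\Theta$.} Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $b$ by $N\bar\Phi(b)=1$, so that $b^2\sim2\ln N$ and $\sigma b\to1$. We claim that, for an absolute constant $c_1$,
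\begin{align}
\label{eq:gumbel}
\cW(S)=b+\frac{c_1+\ln\Theta(S)+o(1)}b
\end{align}
as $N\to\infty$, uniformly over instances and sets with $|S|\ge2N$. Such a set has at least $N/D$ nonempty blocks, and $\Theta(S)\in[1/D,2D]$. By compactness, it suffices to prove \eqref{eq:gumbel} along sequences on which $\Theta(S)$ tends to a limit $\Theta$.

Let $V=b(\max_j(\eta_j+\sigma Y_j)-b)$ and $r(y)=\bar\Phi(b+y/b)/\bar\Phi(b)$. The blocks are independent, so
\[
\Prob(V\le x)=\prod_{j:S_j\ne\emptyset}\Big(1-\frac1N\En\,r(x-\sigma bY_j)\Big).
\]
By the bounds on Mills' ratio, $r(y)\to e^{-y}$ locally uniformly. As $\bar\Phi$ is log-concave, we also have $r(y)\le e^{-\lambda y}$ for all $y$, where $\lambda=\Phi'(b)/(b\bar\Phi(b))\in[1,2]$. The $Y_j$ have finitely many possible laws, all with Gaussian tails. Dominated convergence thus gives
\[
\Prob(V\le x)\to\exp(-\Theta e^{1/2-x}).
\]
The limit is a Gumbel law with mean $c_1+\ln\Theta$.

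To pass to the means, we bound both tails of $V$. A union bound gives $\Prob(V>x)=O(e^{-x})$ for $x\ge0$. For the lower tail, keep one item from each of $\lceil N/D\rceil$ nonempty blocks. This shows that
\[
\Prob(V\le x)\le F_N(x):=\Phi\Big(\frac{b+x/b}{\sqrt{1+\sigma^2}}\Big)^{\lceil N/D\rceil}.
\]
The function $F_N$ is log-concave, so $F_N(-x)\le(F_N(0)/F_N(1))^x$ for $x\ge0$. By the computation above, $F_N(x)\to\exp(-e^{1/2-x}/D)$, and so the ratio $F_N(0)/F_N(1)$ tends to a limit below one. Hence $V$ is uniformly integrable, and \eqref{eq:gumbel} follows. An outside option $v_0=0$ replaces $V$ by $\max\{V,-b^2\}$, which has the same limit and obeys the same tail bounds.

\emph{A large $\Theta$ yields a large matching.} Call $S_j$ \emph{matched} if $S_j=\{\tau^+,\tau^-\}$ for some $\tau$. A single item has $\theta=1$. A matched pair has $\theta=\theta_*:=2\Phi(1)>1.68$, and any other pair has $\theta=2\Phi(1/\sqrt2)<1.53$. The function $\theta$ is submodular, being an expected maximum of positive variables. In any ordering of $S_j$, each item after the second is preceded by an item of another triple, so it adds at most $0.53$. Checking the sizes $0$, $1$, $2$ and at least $3$ in turn gives
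\begin{align}
\label{eq:price}
\theta(S_j)\le\theta_*+0.6\,(|S_j|-2)-0.07\cdot\mathbf 1\{S_j\text{ is not matched}\}.
\end{align}

Let $S$ be a base with $s$ matched blocks. After deleting at most $g$ items, the surviving matched blocks form a matching of size at least $s-g$. If $s-g\le(1-\alpha)N$, then summing \eqref{eq:price} gives
\[
\Theta(S)\le\theta_*-0.07\alpha+0.67g/N\le\theta_*-0.03\alpha .
\]
In contrast, a matching of size $N$ gives a feasible set of $2N$ items with $\Theta=\theta_*$. By \eqref{eq:gumbel}, the ratio of the two widths is at most $1-c_2/\ln N$ for a constant $c_2>0$.

Thus, on an instance with a matching of size $N$, any solution with a better ratio extends to a base that reveals a matching larger than $(1-\alpha)N$. The choices $g=0$ and $g=\lfloor\alpha N/20\rfloor$ prove (a).

For (b), take $\epsilon=c_2/(4\ln N)$. Then $T=2^{N^{o(1)}}$. The reduction from satisfiability has polynomial size, so we would obtain a subexponential algorithm for it.

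For (c), use the same $\epsilon$ and run the bandit algorithm without contexts on $u^*=\cW/A$, for $n=\lceil2(AT/\epsilon)^2\rceil$ rounds. The values of $u^*$ lie in $[0,1]$, and its optimum is at least $1/A$. Averaging over $\mathrm{poly}(A,n)$ draws of $\eta$ and clipping to $[0,1]$ gives a function $f$ that, with probability $0.99$, is within $1/(100n)$ of $u^*$ on all sets. Use $f$ as the oracle, so that $\Regsq\le1$. Draw Bernoulli rewards with mean $f$ in place of $u^*$, which changes the law of the run by at most $0.01$ in total variation. With probability above $0.6$, the average regret is at most $\epsilon/A$, and the played set with the largest $f$ attains the factor $1-3\epsilon$. The total time is again $2^{N^{o(1)}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We prove the bound for the factor $1-2\epsilon$; halving $\epsilon$ then gives the claim. Fix a round, write $u=u^*(\cdot,x_t)$ and $v_a=v_a(x_t)$, and set $\xi=1/(\ell k\sqrt n)$. If no pair is feasible, then $\OPT_t=0$. Otherwise, let $\zeta_t$ be the largest error of $\uhat_t(\cdot,x_t)$ on a feasible pair.

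\emph{The algorithm.} Find vectors $\tilde v_a$ of norm at most $A\sqrt{2\pi}$ that minimize, to within $\xi$,
\[
\max_{\{a,b\}\in\cI_t,\ a\ne b}\Big|\norm{\tilde v_a-\tilde v_b}/\sqrt{2\pi}-\uhat_t(\{a,b\},x_t)\Big| .
\]
The sublevel sets of this objective are given by linear inequalities in the Gram matrix, so bisection and semidefinite programming do this in polynomial time. The minimum is at most $\zeta_t$. Indeed, the true distances on feasible pairs are at most $\sqrt{2\pi}$, so the true vectors meet the norm bound after each connected component of the graph of feasible pairs is translated.

Let $\widetilde\cW$ be the Gaussian width of the fitted vectors. By Gaussian concentration and a union bound, an average $f$ over polynomially many draws of $\eta$ is within $\xi$ of $\widetilde\cW$ on all nonempty sets, with probability at least $1-\delta/n$. Let $\Shat_t$ be the output of $\Search(f,\cI_t,q,\xi)$. Play a uniformly random feasible pair with probability $\epsilon/2$, and play $\Shat_t$ otherwise.

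\emph{Analysis.} On every feasible pair, the true distance $d$ and the fitted distance $\tilde d$ differ by at most $\omega=\sqrt{2\pi}(2\zeta_t+\xi)$. Hence $d^2\le(1+\epsilon)\tilde d^2+(1+1/\epsilon)\omega^2$. The right side is the variance of the corresponding increment of the process
\[
\sqrt{1+\epsilon}\,\inner{\tilde v_a,\eta}+\omega\sqrt{(1+1/\epsilon)/2}\;\eta'_a ,
\]
where the $\eta'_a$ are independent standard Gaussians. The Sudakov--Fernique inequality \cite[Section 7.2]{Ver18} states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected maximum. All pairs inside a feasible set are feasible. So every nonempty $S\in\cI_t$ satisfies
\[
u(S)\le\sqrt{1+\epsilon}\,\widetilde\cW(S)+\omega',\qquad\omega'=\omega\sqrt{(1+1/\epsilon)\ln k},
\]
and the same holds with $u$ and $\widetilde\cW$ exchanged.

By Lemma~\ref{lem:search} and Remark~\ref{rem:plain}, $\widetilde\cW(\Shat_t)\ge(1-\epsilon/2)\max_{\cI_t}\widetilde\cW-7\ell k\xi$. Combining the three inequalities,
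\[
u(\Shat_t)\ge\frac{1-\epsilon/2}{1+\epsilon}\OPT_t-2\omega'-\frac7{\sqrt n}.
\]
Exploration costs at most $\epsilon\,\OPT_t/2$ in expectation, and so
\[
(1-2\epsilon)\OPT_t-\En_tu(S_t)\le O\Big((\zeta_t+n^{-1/2})\sqrt{(\ln k)/\epsilon}\Big).
\]
Each feasible pair is played with probability at least $\epsilon/A^2$, which gives $\zeta_t^2\le A^2\err_t/\epsilon$. On the event \eqref{eq:event} we therefore have $\sum_t\zeta_t\le A\sqrt{2nR/\epsilon}$, and the bound follows.
\end{proof}

\end{document}
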